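# Orthogonal Matching Pursuit Recovers a $Q$-Sparse Support From $O(Q)$ Designed Measurements at Bounded Dynamic Range and High SNR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Orthogonal matching pursuit (OMP) is known to identify a $Q$-sparse support among $N$ indices in $Q$ iterations from about $2Q\ln N$ Gaussian measurements. In this paper, we show that a different random matrix removes the logarithm. We assume that the non-zero magnitudes have a bounded ratio, that $Q$ is large, that $N\le\exp(Q^{1/100})$, and that the noise is sufficiently small. We construct an ensemble with unit-norm columns and $L=O(Q)$ rows on which unmodified OMP recovers each fixed support in exactly $Q$ iterations, with any prescribed constant error probability. This order is optimal over all matrices. For positive coefficients and a constant $K$, the error probability is at most $Q^{-L/(KQ)}$ when $KQ\le L\le Q^{1.005}$. This exponent exceeds that of the bound of Lee, Choi, and Hwang by a factor of order $\ln Q$. The constants are large and the admissible noise is extremely small, so the result concerns the limits of OMP rather than practical design.

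**INDEX TERMS** Compressive sensing, measurement matrix design, orthogonal matching pursuit, support recovery.

## I. INTRODUCTION

In compressive sensing, a sparse vector is observed through
$$\mathbf y=\Phi\mathbf s+\mathbf n, \tag{1}$$
where $\Phi\in\mathbb R^{L\times N}$, $\mathbf n\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, and $\mathbf s$ has a support $\Lambda$ of size $Q<N$. Orthogonal matching pursuit (OMP), given in Algorithm 1, estimates $\Lambda$ one index at a time.

**Algorithm 1** OMP with $Q$ iterations

1. Set $S=\emptyset$ and $\mathbf r=\mathbf y$.
2. Add to $S$ an index $j$ maximizing $|\langle\Phi_j,\mathbf r\rangle|$.
3. Let $\mathbf r$ be the component of $\mathbf y$ orthogonal to the columns indexed by $S$.
4. Perform steps 2 and 3 a total of $Q$ times, and return $S$.

A column is *correct* if its index lies in $\Lambda$. An error occurs if an incorrect column attains the maximum in some iteration, so ties count as errors. We write $P_e$ for the probability of an error over $\Phi$ and $\mathbf n$.

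Guarantees for Algorithm 1 based on the restricted isometry property [2], [3] or on mutual coherence [4], [5] lead to about $Q^2$ or more measurements for large $N$. Fewer suffice if the signal is fixed and the matrix is random. For Gaussian matrices, Tropp and Gilbert [6] obtained about $4Q\ln N$ measurements, and Fletcher and Rangan [7] reduced this to $2Q\ln(N-Q)$. Signal-dependent refinements appear in [8]. If additional iterations and incorrect selections are allowed, $O(Q\ln(N/Q))$ measurements suffice [9]. Lee, Choi, and Hwang [1] studied $P_e$ for matrices with independent entries and coefficients in a positive interval $[s_{min},s_{max}]$, in a large system at high signal-to-noise ratio (SNR).

Other decoders can work with $O(Q)$ measurements. Examples are linear programming for nonnegative signals [10], and message passing with spatially coupled matrices at linear sparsity [11]. The closest work to ours is that of Fletcher, Rangan, and Goyal [12]. They obtain a linear scaling for a one-pass variant of OMP, provided that the coefficient powers decay exponentially and the decoder is told their order.

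In this paper, we ask how far the guarantee of [1] can be improved by choosing the ensemble, while keeping its algorithm and signal model. We prove that $\Theta(Q)$ measurements are necessary and sufficient for a bounded magnitude ratio, $N\le\exp(Q^{1/100})$, and sufficiently small noise. The coefficients may have arbitrary signs, and they may all be equal. To our knowledge, the best published order for such signals is $Q\ln N$, already for $N=Q^3$.

Two ingredients are borrowed. Successive cancellation with geometrically decreasing powers is used in [12], [13]. Hashing indices and attaching identifying labels is standard in sparse recovery, as in [14]. The new ingredient is a system of gates inside the matrix. It makes OMP follow a cancellation schedule, and a small fraction of the correct columns operates it.

*Notation:* $\Phi_j$ is the $j$-th column of $\Phi$, $\|\cdot\|$ is the Euclidean norm, and $\dagger$ denotes the pseudoinverse. Since scaling $\mathbf y$ does not affect the selections, we set $s_{max}=1$ and $s_{min}=\zeta\in(0,1]$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $Q\to\infty$, with $\zeta$ and the target error probability $\delta$ fixed.

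## II. SUPPORT RECOVERY ANALYSIS IN OMP

We begin with the guarantees for independent entries, and then state and prove the main result.

### A. CONVENTIONAL ANALYSIS OF SUPPORT RECOVERY

*Theorem 1 (Fletcher and Rangan [7], noiseless case):* Let $\Phi$ have independent $\mathcal N(0,1/L)$ entries. Suppose that $Q\to\infty$, $Q<N/2$, and $L\ge(2+\epsilon)Q\ln(N-Q)$ for a fixed $\epsilon>0$. Then OMP with a suitable stopping threshold recovers $\Lambda$ with probability tending to one.

The asymptotic bound of [1, Theorem 2], which is derived through Gaussian approximations, equals
$$\bar P=\Pr\Big(\min_{j\le Q}|\zeta+\sigma_1X_j|\le\max_{k\le N-Q}|\sigma_2X'_k|\Big). \tag{2}$$
Here the $X_j$ and $X'_k$ are independent standard Gaussians, $\sigma_1^2=\zeta^2(Q-1)/L+\sigma^2$, and $\sigma_2^2=(1+\zeta+\zeta^2)Q/(3L)+\sigma^2$.

Even at $\sigma=0$, we have $\bar P\to1$ when $L=O(Q)$. Keeping only one variable on each side of (2) also shows that $\bar P\ge e^{-O(L/Q)}$ for $L\ge Q$ and $\sigma\to0$. The next theorem improves on both of these features.

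### B. PROPOSED ANALYSIS OF SUPPORT RECOVERY

*Theorem 2:* Let $K=10^8\zeta^{-4}$ and $Q<N\le\exp(Q^{1/100})$.

**(a)** Suppose that $Q\ge Q_0(\zeta)$ and $KQ\le L\le Q^{1.005}$. There are a random $L\times N$ matrix with unit-norm columns and a number $\sigma_0>0$ such that
$$P_e\le Q^{-L/(KQ)} \tag{3}$$
for every $\sigma\le\sigma_0$ and every fixed $Q$-sparse signal with non-zero coefficients in $[\zeta,1]$.

**(b)** Suppose that $0<\delta<1$, $Q\ge Q_0(\zeta,\delta)$, and $L\ge K\delta^{-3}Q$. There are a random $L\times N$ matrix with unit-norm columns and a number $\sigma_0>0$ such that $P_e\le\delta$ for every $\sigma\le\sigma_0$ and every fixed $Q$-sparse signal whose non-zero coefficients have magnitudes in $[\zeta,1]$ and arbitrary signs.

The distribution of the matrix and $\sigma_0$ depend only on the parameters $L,N,Q,\zeta$, and, in (b), $\delta$.

*Proof of Theorem 2:* Let $p=\lfloor Q^{1/100}\rfloor$. Both cases use the same construction, with the following values.

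| Case | $\lambda$ | $R$ | $a$ | $b$ |
|---|---|---|---|---|
| (a) | $2L\ln Q/(KQ)$ | $p^{21}$ | $\zeta/2$ | $2$ |
| (b) | $2\ln Q$ | $p^{42}$ | $\zeta\delta/4$ | $4/\sqrt\delta$ |

In both cases, $2\ln Q\le\lambda=o(p)$. Define
$$\xi=\frac{\zeta a}{4b}\le\frac{\zeta}{16},\qquad \kappa=\frac{\zeta}{2bp^2},\qquad G=\Big\lceil\frac Q{p^4}\Big\rceil,\qquad w=\Big\lceil\frac{40p^{14}\lambda}{\xi^2}\Big\rceil.$$
In case (b), the columns constructed below are finally multiplied by independent uniform signs. For the analysis, we move these signs onto the coefficients of $\mathbf s$, which leaves all selections unchanged.

**Step 1: Types.** Each index $j$ independently draws a type $t(j)$. The *control types* are:

- one *starter*, drawn with probability $p/Q$;
- $3G$ *sentinels*, each drawn with probability $p/Q$;
- one *reservoir*, drawn with probability $R/Q$.

With the remaining probability $1-O(p^{-3})$, the index draws a uniform *data type*. The data types form $G$ *groups*, each of size $\lceil Q^2e^\lambda\rceil$. Consecutive groups are collected into *stages* of $p^{10}\lfloor\ln p\rfloor$ groups, and the last stage may be shorter.

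**Step 2: Core.** Let $\theta=\exp(-p^{-10}/3)$. Group $c$ has scale $\varepsilon_c=\theta^{3c}$, and we write $\varepsilon_t=\varepsilon_c$ for its types. Scales within a stage differ by a factor of at most $p$.

Each stage has its own block of $w$ rows. Every data type $t$ receives an independent *payload* $\mathbf g_t\sim\mathcal N(\mathbf 0,\mathbf I_w/w)$ in the block of its stage.

We add $3G+1$ *gate rows* with coordinate vectors $\mathbf e_i$, and put $\mathbf e_0=\mathbf 0$. For $1\le i\le3G$, let
$$\mathbf z_i=p^{-4}\theta^i(\mathbf e_i-\theta\mathbf e_{i-1}).$$
The core matrix $\mathbf B$ has one column for each type:
$$\mathbf B_t=\begin{cases}\mathbf 0,&\text{starter},\\ (1+\kappa)\mathbf z_i,&\text{sentinel }i,\\ p^{-15}\sum_{i=1}^{3G+1}\theta^i\mathbf e_i,&\text{reservoir},\\ \mathbf z_{3c-2}-\mathbf z_{3c-1}+\mathbf z_{3c}+\varepsilon_c\mathbf g_t,&\text{data type in group }c.\end{cases} \tag{4}$$
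Let $\chi_i$ be the sign of $\mathbf z_i$ in the last line. Thus $\chi_i=-1$ if $i\equiv2\pmod 3$, and $\chi_i=1$ otherwise.

**Step 3: Skeleton.** If some payload has norm above $1.05$, let $\Phi$ be any matrix with unit-norm columns. Otherwise, $\|\mathbf B_t\|\le2$ for all $t$. With $\tau=p^{-5}$ and one more row, define the skeleton matrix $\mathbf A$ by
$$\mathbf A_t=(\pi_t,\ \tau\mathbf B_t),\qquad \pi_t=\sqrt{1-\tau^2\|\mathbf B_t\|^2}.$$

**Step 4: Labels.** A *label block of capacity $M$* is a set of new rows, together with $N$ fixed unit vectors in those rows whose pairwise inner products have magnitude at most $\zeta/(100M)$. Hoeffding's inequality for random sign vectors shows that $O(M^2\ln N)$ rows suffice.

The starter and each sentinel have a private block of capacity $p$. The reservoir has a private block of capacity $R$. All data types share one block of capacity $p^{15}$. Let $\mathbf v_j$ be the $j$-th vector in the block used by $t(j)$.

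For a data type, let $\ell(t)$ be the index of its stage. For the control types, let $\ell(t)$ be any enumeration by distinct positive integers. Put $\omega=\zeta/(2Q)$ and $\eta_t=\eta\omega^{\ell(t)}$, where $\eta\in(0,1)$ is chosen in Lemma 4. The columns of the measurement matrix are
$$\Phi_j=\Big(\sqrt{1-\eta_{t(j)}^2}\,\mathbf A_{t(j)},\ \ \eta_{t(j)}\mathbf v_j\Big). \tag{5}$$

These columns have unit norm. The payload blocks use $(4000+o(1))Q\lambda/(\xi^2\ln Q)$ rows. All other rows number $O(Gp^2\ln N+R^2\ln N)=o(Q)$. Since $\xi=\zeta^2/16$ in (a) and $\xi=\zeta^2\delta^{3/2}/64$ in (b), the total is at most $L$. We append zero rows to reach $L$.

**The good event.** A type is *active* if some correct column has that type. Let
$$x_t=\sum_{j:\,t(j)=t}s_j,\qquad Y=x_{\text{reservoir}},\qquad Z=\sum_t\pi_tx_t.$$
For a group $c$, we use the following notation.

- $U_c$ is the set of its active types.
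- $V_c$ is the union of the sets $U_{c'}$ with $c'\ge c$ in the same stage.
- $\mathbf P_c$ projects, within the block of that stage, orthogonally to the active payloads of its earlier groups.

For each stage, $\Gamma$ denotes the matrix of its active payloads. Let $\mathcal E$ be the event that the following five conditions hold.

**(E1)** Each control type has between half and twice its expected number of correct columns. Each group has between $p^4/2$ and $2p^4$ correct columns. No two correct columns share a data type.

**(E2)** We have $a\le|Y|/p^{21}\le b$ and $|Z|\ge p^{32}$. Each control type has a correct column whose coefficient has the sign of $Y$, and one whose coefficient has the sign of $Z$.

**(E3)** Every payload has norm at most $1.05$. The singular values of every $\Gamma$ lie in $[0.95,1.05]$.

**(E4)** For every group $c$, and every data type $t$ in its stage that is not an active type of an earlier group,
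$$|\langle\mathbf g_t,\mathbf P_c\mathbf g_u\rangle|\le p^{-7}\quad(u\in U_c\setminus\{t\}),\qquad \Big|\Big\langle\mathbf g_t,\mathbf P_c\!\!\sum_{u\in V_c\setminus\{t\}}\!\!\varepsilon_ux_u\mathbf g_u\Big\rangle\Big|\le\xi\varepsilon_c.$$

**(E5)** For every inactive data type $t$, put $\alpha_u=(\varepsilon_t/\varepsilon_u)(\Gamma^\dagger\mathbf g_t)_u$ for the active types $u$ of its stage. Then $|\sum_u\alpha_u|\le p^{3/2}$, and $|\sum_{u\in U_c}\alpha_u|\le p^{-4}$ for each group $c$ of that stage.

We use four lemmas, which are proved in Appendices A–D. A *uniform margin* is a positive gap that depends only on the parameters.

*Lemma 1:* The probability that $\mathcal E$ fails is $O(e^{-\lambda})$ in case (a), and at most $\delta/2+o(1)$ in case (b).

*Lemma 2:* On $\mathcal E$, OMP applied to $\mathbf B$ and $\mathbf B\mathbf x$ obeys the following schedule. For $i=1,\dots,3G$, it selects in some order the remaining types $t\in U_{\lceil i/3\rceil}$ for which $x_t$ has the sign of $\chi_iY$, and then it selects sentinel $i$. Finally, it selects the reservoir. Moreover:

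1. At every step, each type allowed by the schedule exceeds each type not allowed, in absolute correlation, by a uniform margin.
2. The correlation of an allowed data type has the sign of $x_t$. That of an allowed control type has the sign of $Y$.
3. Whenever a data type is allowed, let $\mathbf d$ be $\mathbf x$ minus its current least-squares estimate. Then $\mathbf d$ vanishes on the data types of earlier stages, and has $\ell_1$ norm at most $p^{15}$ on those of the current stage.

*Lemma 3:* On $\mathcal E$, the active columns of $\mathbf A$ are linearly independent. OMP applied to $\mathbf A$ and $\mathbf A\mathbf x$ first selects the starter, with correlation $Z$ and a uniform margin, and then behaves as in Lemma 2. When an inactive column of $\mathbf A$ is projected onto the span of the active ones, its coefficient on each control type has magnitude less than one.

*Lemma 4:* There are $\eta,\Delta>0$, depending only on the parameters, such that Algorithm 1 makes no error if $\mathcal E$ holds and $\|\mathbf n\|<\Delta$.

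Choose $\sigma_0$ so that $\Pr(\|\mathbf n\|\ge\Delta)\le e^{-\lambda}$ for $\sigma\le\sigma_0$. In case (a), Lemmas 1 and 4 give $P_e=O(e^{-\lambda})$. This is at most $e^{-\lambda/2}$ for large $Q$, which is (3). In case (b), they give $P_e\le\delta/2+o(1)\le\delta$. ∎

### C. DISCUSSIONS ON ANALYSIS

The logarithm is saved in the payload blocks. For $L=O(Q)$, a block has about $p^{14}\ln Q$ rows, which is the usual cost of about $p^{14}$ interfering columns. Because the scales decrease geometrically, the interference stays at that level while the block serves about $p^{14}\ln p$ correct columns.

Decreasing scales alone would not work, since incorrect columns at a large scale would beat correct columns at a small scale. The gates prevent this. The reservoir remains unselected until all groups are finished, and its contribution to the residual gives one group at a time a large common correlation. The current sentinel receives slightly more than this common value, so it ranks below the correct columns of the matching sign and above all incorrect columns. Selecting it removes the current gate and opens the next one. The sentinel column is itself correct, so no iteration is wasted.

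The first two gates of a group handle the two signs. The third makes the gate coefficients in (4) sum to one, which is needed in Lemma 3.

Multiplying $\Phi$ on the left by a uniformly random orthogonal matrix does not change $P_e$. The entries then become identically distributed, with zero mean and variance $1/L$. Of the hypotheses on the matrix in [1, Theorem 2], only independence is given up.

The ensemble depends on $Q$ and $\zeta$, and its coherence is close to one. The scale $\varepsilon_G$ is already $\exp(-\Theta(Q^{0.86}))$, and we make no claim at moderate SNR.

## III. LOWER BOUNDS AND COMPARISON

The constants in Theorem 2 put it beyond the reach of simulation. We therefore compare it with two elementary lower bounds.

*Proposition 1:* Let the non-zero magnitudes lie in $[\zeta,1]$, and let $\sigma\ge0$ be arbitrary.

1. If $L<Q$, then $P_e=1$ for every matrix.
2. If $\Phi$ has independent $\mathcal N(0,1/L)$ entries, $Q\to\infty$, $N\ge Q^2$, and $L=o(Q\ln N)$, then $P_e\to1$.

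*Proof:* A column with non-zero correlation is linearly independent of those already selected. Hence, if $L<Q$, all correlations vanish in one of the first $Q$ iterations, and an incorrect column attains the maximum.

For the second claim, we may assume that $L\ge Q$. Put $T_j=\sqrt L\langle\Phi_j,\mathbf y\rangle/\|\mathbf y\|$ and $D=\|\mathbf s\|^2+L\sigma^2$. For $j\in\Lambda$, the vector $\Phi_j-s_j\mathbf y/D$ is centered Gaussian, is independent of $\mathbf y$, and has covariance at most $\mathbf I/L$. With probability tending to one, $\|\mathbf y\|^2\le4D$ and
$$\max_{j\in\Lambda}|T_j|\le2\zeta^{-1}\sqrt{L/Q}+\sqrt{3\ln Q}\le\sqrt{1.6\ln N}.$$
The other $T_j$ are independent standard Gaussians. Their maximum exceeds $\sqrt{1.9\ln N}$ with probability tending to one, so the first selection is incorrect. ∎

Thus, under the assumptions of Theorem 2, the least number of measurements for any fixed target error probability is $\Theta(Q)$. For $N\ge Q^2$, the Gaussian ensemble is worse by a factor of order $\ln N$. For the ratio $N=2L$ simulated in [1], Theorem 2(a) gives $P_e\le1/Q$ at the linear sparsity $Q=\lfloor L/K\rfloor$, where (2) tends to one.

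## IV. CONCLUSION

We determined the optimal order of the number of measurements for $Q$ iterations of OMP. For fixed signals of bounded dynamic range, $N\le\exp(Q^{1/100})$, and sufficiently small noise, it is $\Theta(Q)$. We do not know whether the exponent in (3) is optimal, whether the bound on the dynamic range can be dropped, or whether an SNR polynomial in $N$ suffices.

## APPENDIX

### A. PROOF OF LEMMA 1

By Chernoff's inequality, the counting conditions in (E1) fail with probability at most $Qe^{-\Omega(p)}\le e^{-\lambda}$. By a union bound over pairs, two correct columns share a data type with probability at most $e^{-\lambda}$.

Condition on types satisfying (E1) and on the signs. There are at most $e^{3\lambda}$ data types. Each stage has $n\le2p^{14}\ln p\le10^{-4}w$ active ones.

A $w\times n$ matrix with independent $\mathcal N(0,1/w)$ entries has all singular values within $\sqrt{n/w}+h$ of one, except with probability $2e^{-wh^2/2}$ [15, Theorem II.13]. Apply this with $h=0.04$ to each $\Gamma$ and to each single payload. Then (E3) fails with probability at most $e^{-\lambda}$.

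Every quantity in (E4) and (E5) has the form $|\langle\mathbf g_t,\mathbf v\rangle|$, with $\mathbf v$ independent of $\mathbf g_t$. There are at most $3Qe^{3\lambda}\le e^{4\lambda}$ of them, and
$$\Pr\big(|\langle\mathbf g_t,\mathbf v\rangle|>\tfrac12\xi p^{-7}\|\mathbf v\|\big)\le2e^{-w\xi^2p^{-14}/8}\le2e^{-5\lambda}.$$
Also,
$$\sum_{u\in V_c}\varepsilon_u^2\le\frac{2p^4\varepsilon_c^2}{1-e^{-2p^{-10}}}\le2p^{14}\varepsilon_c^2. \tag{6}$$
On (E3), the four kinds of vectors $\mathbf v$, in their order of appearance, have norms at most
$$1.05,\qquad 1.5p^7\varepsilon_c,\qquad 1.5p^8\sqrt{\ln p},\qquad 1.5p^3.$$
Hence (E4) and (E5) add at most $2e^{-\lambda}$ to the failure probability.

In case (a), (E2) follows from (E1), positivity, and $Z\ge\zeta Q/2$.

In case (b), condition instead on types and payloads satisfying (E1) and (E3). Consider a sum of $n$ numbers of magnitude at least $m$, with independent uniform signs. By Erdős's inequality [16], it lies in a given open interval of length $2m$ with probability at most $n^{-1/2}$. It therefore has magnitude below $h$ with probability at most $(h/m+1)n^{-1/2}$. This gives
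$$\Pr(|Y|<ap^{21})\le\sqrt2\,\delta/4+o(1),\qquad\Pr(|Z|<p^{32})=o(1).$$
Chebyshev's inequality gives $\Pr(|Y|>bp^{21})\le2/b^2=\delta/8$. Finally, every control type contains both signs, except with probability at most $Q2^{1-p/2}$. These terms sum to at most $\delta/2+o(1)$. ∎

### B. PROOF OF LEMMA 2

Fix $i$ and let $c=\lceil i/3\rceil$. Suppose that the selected types are the sentinels before $i$, the active types of the groups before $c$, and a set $U\subseteq U_c$.

Let $\Pi$ project orthogonally to the selected columns outside $U$. By (4), their span is the span of $\mathbf e_1,\dots,\mathbf e_{i-1}$ and the active payloads of the groups before $c$. Put $\mathbf r_0=\Pi\mathbf B\mathbf x$ and $\beta=Yp^{-19}$, so that $ap^2\le|\beta|\le bp^2$.

**Gate rows.** The gate part of $\mathbf B\mathbf x$ is $Y$ times the reservoir column, plus a combination of the $\mathbf z_l$ with coefficients $O(p^4)$. Thus gate coordinate $l$ of $\mathbf r_0$ is zero for $l<i$, and equals $\theta^l(\beta p^4+O(1))$ for $l\ge i$. Consequently,
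$$\langle\mathbf z_l,\mathbf r_0\rangle=\begin{cases}0,&l<i,\\ \theta^{2i}(\beta+O(p^{-4})),&l=i,\\ O(p^{-4}\theta^{2l}),&l>i.\end{cases} \tag{7}$$
Here $\theta^{2i}=\varepsilon_c^2(1+O(p^{-10}))$. The correlation of the reservoir with $\mathbf r_0$ is
$$O(p^{-9})\sum_{l\ge i}\theta^{2l}=O(p\varepsilon_c^2). \tag{8}$$

**Payload rows.** The vector $\mathbf r_0$ vanishes in the blocks of earlier stages. In the current block, it equals $\mathbf P_c\sum_{u\in V_c}\varepsilon_ux_u\mathbf g_u$. For a type $t$ covered by (E4),
$$\big|\langle\varepsilon_t\mathbf g_t,\mathbf r_0\rangle-\varepsilon_t^2x_t\|\mathbf P_c\mathbf g_t\|^2\big|\le\xi\varepsilon_t\varepsilon_c. \tag{9}$$
If this $t$ is active, (E3) gives $0.9\le\|\mathbf P_c\mathbf g_t\|^2\le1.11$. In a later stage, (9) holds with $c$ replaced by the first group of that stage. Every payload correlation is therefore $O(p\varepsilon_c^2)$.

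**Effect of $U$.** The actual residual is $\mathbf r=\mathbf r_0-\sum_{u\in U}\gamma_u\Pi\mathbf B_u$, where $\boldsymbol\gamma$ solves the normal equations. Let $u\in U_c$ and $t\ne u$. The gate rows contribute $O(p^{-8}\varepsilon_c^2)$ to $\langle\mathbf B_t,\Pi\mathbf B_u\rangle$. The payload rows contribute at most $p^{-7}\varepsilon_t\varepsilon_c$ in magnitude if $t$ is a data type of the current stage, and zero otherwise.

Divide the normal equations by $\varepsilon_c^2$. They have at most $2p^4$ unknowns, diagonal entries at least $0.9$, off-diagonal entries $O(p^{-7})$, and right-hand sides $O(p^2)$. Diagonal dominance gives $\|\boldsymbol\gamma\|_\infty=O(p^2)$, and hence $\|\boldsymbol\gamma\|_1=O(p^6)$.

Replacing $\mathbf r_0$ by $\mathbf r$ thus changes the correlation of any unselected type by $O(\varepsilon_c^2)$. For the sentinels and the unselected types of group $c$, the change is only $O(\varepsilon_c^2/p)$.

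**Comparison.** An unselected type $t$ of group $c$ satisfies
$$\Big|\varepsilon_c^{-2}\langle\mathbf B_t,\mathbf r\rangle-\chi_i\beta-x_t\|\mathbf P_c\mathbf g_t\|^2\Big|\le\xi+o(1).$$
Sentinel $i$ has correlation $\varepsilon_c^2((1+\kappa)\beta+o(1))$, and $2\xi\le\kappa|\beta|\le\zeta/2$. The excess $\varepsilon_c^{-2}|\langle\mathbf B_t,\mathbf r\rangle|-|\beta|$ is therefore as follows, up to $o(1)$.

| Type | Excess |
|---|---|
| $t\in U_c\setminus U$ with $x_t$ of the sign of $\chi_iY$ | at least $0.9\zeta-\xi\ge0.8\zeta$ |
| sentinel $i$ | between $2\xi$ and $\zeta/2$ |
| any other unselected type of group $c$ | at most $\xi$ |
| any remaining type | at most $-ap^2+O(p)$ |

By induction, this proves the schedule and claims 1 and 2 through sentinel $3G$. Both signs occur among $\chi_{3c-2}$ and $\chi_{3c-1}$, so each group is exhausted before the next begins. After sentinel $3G$, the residual is $Yp^{-15}\theta^{3G+1}\mathbf e_{3G+1}$. Only the reservoir correlates with it, with the sign of $Y$ and a uniform margin.

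For claim 3, the part of $\mathbf r$ in the block of a stage is $\sum_u\varepsilon_ud_u\mathbf g_u$, summed over the active types of that stage. It vanishes in earlier stages, so $d_u=0$ there by (E3). In the current stage, its norm is $O(p^7\varepsilon_c)$, by (6) and the bound on $\boldsymbol\gamma$.

The selected types of this stage have $\varepsilon_u\ge\varepsilon_c$, so their entries of $\mathbf d$ have Euclidean norm $O(p^7)$. The unselected types have $|d_u|\le1$. There are at most $2p^{14}\ln p$ active types in the stage, so the $\ell_1$ norm is $O(p^{14}\ln p)\le p^{15}$. ∎

### C. PROOF OF LEMMA 3

The active core columns other than the starter span all gate coordinates and all active payloads. By (E3), the dimension of this span equals their number. The skeleton column of the starter is $(1,\mathbf 0)$, so the active skeleton columns are independent.

Next, apply (7)–(9) with $i=1$, where $\mathbf r_0=\mathbf B\mathbf x$.

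- Sentinel $l$ has correlation $O(p^2\theta^{2l})$ and squared norm at least $p^{-8}\theta^{2l}$.
- A data type $t$ has correlation $O(p^2\varepsilon_t^2)$ and squared norm at least $p^{-8}\varepsilon_t^2$.
- The reservoir has correlation $O(p)$ and squared norm at least $p^{-30}\theta^2$.

Thus $|\langle\mathbf B_t,\mathbf B\mathbf x\rangle|=O(p^{31})\|\mathbf B_t\|^2$. Since $\pi_t\le1-\tau^2\|\mathbf B_t\|^2/2$, every type other than the starter satisfies
$$|\langle\mathbf A_t,\mathbf A\mathbf x\rangle|\le|Z|-\tau^2\|\mathbf B_t\|^2\big(|Z|/2-O(p^{31})\big).$$
The starter has correlation $Z$ and $|Z|\ge p^{32}$, so it wins by a uniform margin. Selecting it removes exactly the first row. The remaining problem is the core problem scaled by $\tau$.

Finally, let $t$ be inactive. By (E1), it is a data type, say of group $c_0$. Denote the coefficients of its projection by $\alpha_u$. Except at the starter, they are the coefficients of the projection of $\mathbf B_t$ onto the active core columns.

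On the data types of its stage, they are the numbers in (E5). On other data types and on the reservoir, they are zero. Put $\psi_c=\sum_{u\in U_c}\alpha_u$ and $\psi=\sum_c\psi_c$. Matching the gate coordinates shows that sentinel $i$, with $c=\lceil i/3\rceil$, has coefficient
$$\chi_i\,\frac{\mathbf 1\{c=c_0\}-\psi_c}{1+\kappa}.$$
Its magnitude is less than one, because $|\psi_c|\le p^{-4}<\kappa$.

By (E3) and the Cauchy–Schwarz inequality, the coefficients found so far have $\ell_1$ norm $O(p^9)$. Also, $|1-\pi_u|\le4p^{-10}$ for all $u$, and the three signs $\chi_i$ of each group sum to one. The coefficient of the starter is therefore
$$\pi_t-\sum_{u\ne\text{starter}}\alpha_u\pi_u=1-\psi-\frac{1-\psi}{1+\kappa}+O(p^{-1})=\frac{\kappa(1-\psi)}{1+\kappa}+O(p^{-1}).$$
This is $o(1)$, since $\kappa=O(p^{-2})$ and $|\psi|\le p^{3/2}$. ∎

### D. PROOF OF LEMMA 4

Fix the parameters and let $\eta\to0$. We write $O_*(\cdot)$ for bounds whose constants may depend on the parameters, but not on $\eta$, the signal, or the realization in $\mathcal E$.

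The least singular value of the matrix of active skeleton columns is bounded below in this sense. Indeed, there are finitely many active sets. For each one, the matrix is continuous and has full column rank on the compact set of payloads satisfying (E3).

First let $\mathbf n=\mathbf 0$. For a selected set $S\subsetneq\Lambda$, write the residual as $\mathbf r=\Phi\mathbf d$, where $\mathbf d$ is $\mathbf s$ minus its least-squares estimate. Let $\boldsymbol\rho$ be the part of $\mathbf r$ in the skeleton rows. A column $k$ of type $t$ has correlation
$$\langle\Phi_k,\mathbf r\rangle=m_t+\eta_t\langle\mathbf v_k,\mathbf r\rangle,\qquad m_t=\sqrt{1-\eta_t^2}\,\langle\mathbf A_t,\boldsymbol\rho\rangle. \tag{10}$$

**Phase 1: One column of each active type.** Suppose that $S$ contains exactly one correct column of each type selected so far in the schedule of Lemma 3. The least-squares coefficients and the correlations are within $O_*(\eta)$ of their skeleton values. For small $\eta$, only a column of an allowed type can therefore win. For such a type $t$, the number $m_t$ is bounded away from zero and has its skeleton sign.

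In the label block of $t$, write the residual as $\eta_t\sum_jf_j\mathbf v_j$, with $\mathbf f$ supported on $\Lambda$. We claim that $\|\mathbf f\|_1\le2M$, where $M$ is the capacity of the block.

For a control type, no column using the block has been selected. Thus $f_j=s_j$ on that type, and (E1) gives the claim.

For a data type, $f_j=\omega^{\ell(t(j))-\ell(t)}d_j$. By Lemma 2, earlier stages contribute $O_*(\eta)$ and the current stage contributes at most $p^{15}+O_*(\eta)$. Later stages contribute at most $\omega Q\le1$. The claim follows.

It implies that $|\langle\mathbf v_k,\mathbf r\rangle/\eta_t-s_k|\le\zeta/50$ for every column $k$ of type $t$. By (E2) and Lemmas 2 and 3, some correct column of this type has a coefficient with the sign of $m_t$. By (10), it beats every incorrect column of its type by at least $0.9\zeta\eta_t^2$.

Hence OMP follows the schedule using only correct columns. At its end, $S$ contains all correct data columns and one correct column of each control type.

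**Phase 2: The remaining control columns.** Let $S\subsetneq\Lambda$ contain the set just described. Coefficients on $S$ can reproduce every sum $x_t$, so $\|\mathbf r\|=O_*(\eta)$. Independence of the active skeleton columns gives
$$\sum_{j:\,t(j)=t}d_j=O_*(\eta)\qquad\text{for every active }t. \tag{11}$$
In particular, the residual in the shared label block is $O_*(\eta^2)$. Each active data type has a selected column, whose correlation is zero. By (10), $m_t$ and all correlations of such a type are $O_*(\eta^3)$.

Now consider a control type $u$ whose block has capacity $M$. Let $\mathbf d^u$ be the restriction of $\mathbf d$ to this type, and put
$$\mu=m_u/\eta_u^2,\qquad E=\zeta\|\mathbf d^u\|_1/(100M).$$
For every column $k$ of type $u$,
$$\big|\eta_u^{-2}\langle\Phi_k,\mathbf r\rangle-\mu-d_k\big|\le E. \tag{12}$$
Let $q\in[1,2M]$ be the number of its selected columns. Let $W$ and $W'$ be the sums of $s_j$ and $|s_j|$ over its unselected correct columns. Selected columns satisfy $|\mu+d_j|\le E$, so (11) gives
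$$|q\mu-W|\le qE+O_*(\eta). \tag{13}$$
It follows that
$$\|\mathbf d^u\|_1\le W'+q|\mu|+qE\le2W'+2qE+O_*(\eta).$$
Since $2qE\le\|\mathbf d^u\|_1/25$, we obtain $\|\mathbf d^u\|_1\le2.1W'+O_*(\eta)$. As $W'\le2M$, this gives $E\le\zeta/20$ for small $\eta$.

If all correct columns of type $u$ have been selected, then $W'=0$. In that case, $m_u$ and all correlations of the type are $O_*(\eta^3)$.

Otherwise, call the type *unfinished*. By (12) and (13), $m_u$ and all its correlations have magnitude at most $Q\eta_u^2$. Choose an unselected correct column $j$ of this type with $s_jW\ge0$. By (13), $\mu\operatorname{sign}(s_j)\ge-\zeta/10$. Hence (12) gives
$$|\langle\Phi_j,\mathbf r\rangle|\ge\eta_u^2\big(|\mu|+3\zeta/4\big). \tag{14}$$
The incorrect columns of type $u$ have absolute correlation at most $\eta_u^2(|\mu|+\zeta/20)$.

Take the unfinished type $u$ with the largest $\eta_u$. For every other control type $u'$, both $m_{u'}$ and the correlations have magnitude at most $Q\omega^2\eta_u^2+O_*(\eta^3)$.

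It remains to bound the columns of an inactive type $t$. The vector $\boldsymbol\rho$ lies in the span of the active skeleton columns, so we may replace $\mathbf A_t$ in (10) by its projection onto that span. By Lemma 3, and because there are fewer than $Q$ control types, these columns have absolute correlation at most
$$\sum_{u'\text{ control}}|m_{u'}|+O_*(\eta^3)\le\eta_u^2\big(|\mu|+Q^2\omega^2\big)+O_*(\eta^3).$$
Here $Q^2\omega^2\le\zeta/4$. By (14), for small $\eta$, an unselected correct column of type $u$ wins, with a margin of at least $\zeta\eta_u^2/4$ over all columns of any other kind. This continues until $S=\Lambda$.

**Noise.** Fix $\eta$ small enough for both phases. At every selected set considered above, the best permitted correct column exceeds all columns that are not permitted by a uniform margin, which we call $2\Delta$. Every permitted selection leads to another such set or to $\Lambda$.

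For a given $S$, noise changes each correlation by at most $\|\mathbf n\|$, because the columns have unit norm and the residual is an orthogonal projection of $\mathbf y$. Hence no error occurs when $\|\mathbf n\|<\Delta$. ∎
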